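# A Short Analysis of Semidefinite Rounding for the Max-Bisection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the performance ratio $R(A)$ that Xu and Han obtained for Max-Bisection by semidefinite programming and outward rotations. Their proof rests on the analysis of Frieze and Jerrum, in which the rounding is repeated many times and the best bisection is kept. We show that two roundings suffice. For every graph with nonnegative weights and an even number of vertices, the better of the two has expected weight at least $R(A)$ times the semidefinite optimum. The main tool is a symmetry argument with three independent samples.

*Key words:* Max-Bisection problem, Semidefinite programming, Outward rotation, Randomized rounding.

## 1. Introduction

Let $G$ be a graph on $V=\{1,\dots,n\}$, with $n$ even. Each pair of distinct vertices has a weight $w_{ij}=w_{ji}\ge 0$, which is zero for non-edges. For $S\subseteq V$ put $w(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. The Max-Bisection problem (MB) asks for the largest value $w^*$ of $w(S)$ subject to $|S|=n/2$. The problem is NP-hard. A randomized algorithm has performance ratio $r$ if it returns a bisection of expected weight at least $rw^*$.

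Frieze and Jerrum [5] obtained the ratio 0.651 by adding a greedy balancing step to the hyperplane rounding of Goemans and Williamson [6]. Ye [13] reached 0.699 with outward rotations (see also [9], [14]). Halperin and Zwick [7] reached 0.7016 with triangle inequalities, and Feige and Langberg [4] improved this slightly. Stronger relaxations and different roundings later gave 0.85 [10] and 0.8776 [1]. See [2] for the limits of that approach.

Xu and Han [12, Theorem 3.7] refined the bound of [7] to a function $R(A)$ of the ratio $A$ between the semidefinite optimum and the total weight, for sufficiently large $n$. Their tabulated values range from about 0.7017 near $A=0.91$ to 1 at $A=1/2$, so the later constants do not subsume this result. Following [5] and [13], their proof uses the auxiliary variable
$$z(c)=\frac{w(S)}{w^*}+c\,\frac{4|S|(n-|S|)}{n^2}.$$
A tail estimate shows that, among sufficiently many roundings, one brings $z(c)$ nearly up to its mean. A minimization over $|S|/n$ and an optimization of $c$ then turn this into a bound for the best bisection found.

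We replace this whole argument by one inequality, Lemma 3.3, which needs no auxiliary parameter, tail estimate or optimization. It gives the ratio $R(A)$ with two roundings, for every even $n$, and with no $\varepsilon$ lost. We also prove the balance estimate that [12] quotes from [7], by summing a single pointwise inequality. The relaxation, the rounding and the two expectation estimates come from earlier work and are credited where they occur. Apart from Jensen's inequality, the only result we quote is the probability that a random hyperplane separates two vectors.

## 2. SDP Relaxation and Rounding

The relaxation of MB used in [12] is
$$
\begin{aligned}
w^{\rm SDP}:=\ \max\quad&\frac12\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\\
\text{s.t.}\quad&\sum_{i,j\in V}v_i\cdot v_j=0,\\
&a\,v_i\cdot v_j+b\,v_i\cdot v_k+ab\,v_j\cdot v_k\ge-1,\qquad i,j,k\in V,\ \ a,b\in\{\pm1\},\\
&\|v_i\|=1,\quad v_i\in\mathbb R^{n+1},\qquad i\in V.
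\end{aligned}\tag{2.1}
$$
Let $W=\sum_{i<j}w_{ij}$, which we may assume positive, and let $A=w^{\rm SDP}/W$. Every bisection gives a feasible solution, and a uniformly random bisection cuts each edge with probability at least $1/2$. Hence $W/2\le w^*\le w^{\rm SDP}\le W$.

The algorithm has a parameter $\rho\in[0,1]$. Steps 1–4 are those of [12], and Step 5 is the repetition of [5], reduced to two trials. As in [12], we treat the solution of (2.1) and real arithmetic as exact.

**SDP-Algorithm**

Step 1. **Solving:** Find an optimal solution $v_1,\dots,v_n$ of (2.1).

Step 2. **Rotating:** Put $v_i'=\sqrt\rho\,v_i+\sqrt{1-\rho}\,u_i$, where $u_1,\dots,u_n$ are orthonormal and orthogonal to all the $v_j$.

Step 3. **Rounding:** Draw a uniformly random unit vector $r$ and let $S=\{i: v_i'\cdot r\ge0\}$.

Step 4. **Swapping:** Start from the cut $(S,V\setminus S)$. While one side $T$ has more than $n/2$ vertices, move a vertex $i\in T$ with least $\zeta(i)=\sum_{j\notin T}w_{ij}$ to the other side. Call the resulting bisection $\tilde S$.

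Step 5. **Selecting:** Carry out Steps 3 and 4 twice in all, independently, and return the heavier of the two bisections $\tilde S_1,\tilde S_2$.

We measure the imbalance of $S$ by
$$L=\frac2n\max\{|S|,\,n-|S|\}\in[1,2].$$
The following bound on the cost of swapping goes back to [5].

**Lemma 2.1.** $w(S)\le L\,w(\tilde S)$.

*Proof.* The numbers $\zeta(i)$, $i\in T$, sum to $w(T)$, so a move lowers the weight of the cut by at most $w(T)/|T|$. Therefore $w(T)/|T|$ never decreases. It starts at $w(S)/(Ln/2)$ and ends at $w(\tilde S)/(n/2)$. ∎

## 3. Analysis of the Algorithm

A uniformly random hyperplane through the origin separates unit vectors $u,v$ with probability $\arccos(u\cdot v)/\pi$ (see [6]). For $i\ne j$ we have $v_i'\cdot v_j'=\rho\,v_i\cdot v_j$. Thus $S$ separates $i$ and $j$ with probability $p(v_i\cdot v_j)$, where
$$p(x)=\frac{\arccos(\rho x)}{\pi}=\frac12-\frac{\arcsin(\rho x)}{\pi}.\tag{3.1}$$

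We begin with the weight of the cut. Let $h(t)=p(1-2t)$, and let $t_\rho$ minimize $(h(t)-h(0))/t$ on $(0,1]$. As in [12], define
$$
\alpha(A,\rho)=\begin{cases}
\dfrac{h(A)}{A}&\text{if }A\ge t_\rho,\\[2mm]
\Big(\dfrac1A-\dfrac1{t_\rho}\Big)h(0)+\dfrac{h(t_\rho)}{t_\rho}&\text{if }A\le t_\rho.
\end{cases}\tag{3.2}
$$
The next proof is the convexity argument of [6], as adapted to rotated vectors in [14] and [12].

**Lemma 3.1.** $E[w(S)]\ge\alpha(A,\rho)\,w^{\rm SDP}$.

*Proof.* If $\rho=0$, both sides equal $W/2$. Otherwise, by (3.1), $h$ is strictly concave on $[0,\frac12]$ and convex on $[\frac12,1]$. So $(h(t)-h(0))/t$ strictly decreases on $(0,\frac12]$, and $t_\rho\ge\frac12$.

Let $\lambda$ be the affine function that agrees with $h$ at $0$ and $t_\rho$. By the choice of $t_\rho$, we have $\lambda\le h$ on $[0,1]$. Let $g$ equal $\lambda$ on $[0,t_\rho]$ and $h$ on $[t_\rho,1]$. Then $g\le h$. Also $g$ is convex, because $g-\lambda$ is zero up to $t_\rho$ and is convex and nonnegative from there on. The numbers $t_{ij}=(1-v_i\cdot v_j)/2$ have mean $A$ under the weights $w_{ij}/W$, so Jensen's inequality gives
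$$E[w(S)]=\sum_{i<j}w_{ij}h(t_{ij})\ge\sum_{i<j}w_{ij}g(t_{ij})\ge Wg(A)=\alpha(A,\rho)\,w^{\rm SDP}.\qquad∎$$

We turn to the imbalance. In the notation (3.1), the constant of [12] is $\gamma(\rho)=\min\{\gamma_1(\rho),\gamma_2(\rho)\}$, where
$$
\begin{aligned}
\gamma_1(\rho)&=\min_{-1/3\le y\le0}\frac{2\,(p(y)-y\,p(1))}{1-y}-\frac{2p(1)}n,\\
\gamma_2(\rho)&=\min_{-1\le x\le-1/3}\Big[\frac{1-3x}4\,p(1)+\frac{3(1+x)}4\,p(-\tfrac13)+p(x)\Big]-\frac{2p(1)}n.
\end{aligned}\tag{3.3}
$$
The bound $E[|S|(n-|S|)]\ge\gamma(\rho)n^2/4$ is due to Halperin and Zwick [7], as is the idea of using the triangle inequalities to limit the number of inner products below $-1/3$. We prove it by comparing $p$ with one chord. No extremal configuration has to be identified, and $\gamma_1$ plays no part. The passage from the second moment of the imbalance to its mean also appears, with an additive swapping loss, in [8, Lemma 3.2], which was motivated by [11].

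**Lemma 3.2.** $E[L]\le1+\sqrt{1-\gamma(\rho)}$.

*Proof.* Let
$$\ell(x)=\frac{1+3x}4\,p(1)+\frac{3(1-x)}4\,p(-\tfrac13),\qquad \delta=\max_{-1\le x\le-1/3}\big(\ell(x)-p(x)\big).$$
The affine function $\ell$ agrees with $p$ at $-\frac13$ and $1$, so $\delta\ge0$. The bracket in (3.3) equals $\ell(-x)+p(x)=2\ell(0)-(\ell(x)-p(x))$. Hence
$$\gamma_2(\rho)=2\ell(0)-\delta-2p(1)/n.\tag{3.4}$$

We claim that
$$p(x)\ge\ell(x)-\delta\cdot\mathbf 1[x<-\tfrac13]\qquad(-1\le x\le1).\tag{3.5}$$
Only $-\frac13<x<1$ needs an argument. The arcsine series gives $p(x)=\frac12-\sum_{k\text{ odd}}a_kx^k$ on $[-1,1]$, with all $a_k\ge0$. Therefore
$$\frac{p(x)-p(1)}{1-x}=\sum_{k\text{ odd}}a_k\Big(1+\sum_{j\text{ odd},\ j<k}(x^j+x^{j+1})\Big).$$
For odd $j$, the derivative $x^{j-1}(j+(j+1)x)$ of $x^j+x^{j+1}$ is nonnegative on $[-\frac13,1]$. So the quotient is at least its value at $-\frac13$, which says that $p(x)\ge\ell(x)$.

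Now join $i$ and $j$ whenever $v_i\cdot v_j<-\frac13$. By (2.1) with $a=b=1$, this graph has no triangle, so it has at most $n^2/4$ edges. (This is Mantel's theorem. The neighbours of a vertex of maximum degree $d$ span no edge, so every edge meets one of the other $n-d$ vertices, and there are at most $d(n-d)$ edges.)

Sum (3.5) at $x=v_i\cdot v_j$ over all $n^2$ ordered pairs. The inner products sum to zero, and at most $n^2/2$ of them lie below $-\frac13$. Using (3.4), we get
$$2E[|S|(n-|S|)]=\sum_{i,j}p(v_i\cdot v_j)-np(1)\ge n^2\ell(0)-\frac{n^2}2\delta-np(1)=\frac{n^2}2\gamma_2(\rho).$$
Since $(L-1)^2=1-4|S|(n-|S|)/n^2$, it follows that
$$(E[L]-1)^2\le E[(L-1)^2]\le1-\gamma_2(\rho)\le1-\gamma(\rho).\qquad∎$$

If $L$ and $w(\tilde S)$ were independent, the three lemmas above would finish the proof. The next lemma shows that taking the better of two trials makes up for any dependence. It is related to the comparison of expectiles with distorted expectations in risk theory [3], but it has a direct proof.

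**Lemma 3.3.** *Let $L,Y$ be random variables with $1\le L\le2$ and $Y$ bounded, and let $Y_1,Y_2$ be independent copies of $Y$. Then*
$$E[LY]\le E[L]\;E[\max\{Y_1,Y_2\}].$$

*Proof.* Take three independent copies $(L_i,Y_i)$ of the pair $(L,Y)$. Put $M_i=\max_{j\ne i}Y_j$ and
$$D=\sum_{i=1}^3L_i(M_i-Y_i).$$
This sum is symmetric in the three pairs, so at any given outcome we may evaluate it with the pairs numbered so that $Y_1\ge Y_2\ge Y_3$. Then
$$D=(L_2-L_1)(Y_1-Y_2)+L_3(Y_1-Y_3)\ge(L_2+L_3-L_1)(Y_1-Y_2)\ge0.$$
In the original numbering, $M_i$ is independent of $L_i$. Hence
$$0\le E[D]=3\big(E[L]\,E[\max\{Y_1,Y_2\}]-E[LY]\big).\qquad∎$$

The ratio of Xu and Han is
$$R(A)=\max_{0\le\rho\le1}R(A,\rho),\qquad R(A,\rho)=\frac{\alpha(A,\rho)}{1+\sqrt{1-\gamma(\rho)}}.$$

**Theorem 3.4.** *For every even $n$, all nonnegative weights with $W>0$, and every $\rho\in[0,1]$, two independent roundings satisfy*
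$$E[\max\{w(\tilde S_1),w(\tilde S_2)\}]\ \ge\ R(A,\rho)\,w^{\rm SDP}\ \ge\ R(A,\rho)\,w^*.$$
*In particular, with a maximizing $\rho$, the best of two or more roundings has performance ratio at least $R(A)$.*

*Proof.* Apply Lemmas 3.1, 2.1, 3.3 and 3.2, in that order:
$$
\begin{aligned}
\alpha(A,\rho)\,w^{\rm SDP}\le E[w(S)]\le E[L\,w(\tilde S)]
&\le E[L]\;E[\max\{w(\tilde S_1),w(\tilde S_2)\}]\\
&\le\big(1+\sqrt{1-\gamma(\rho)}\big)\,E[\max\{w(\tilde S_1),w(\tilde S_2)\}].\qquad∎
\end{aligned}
$$

We close with two comments on how this compares with the statement in [12].

*Large $n$.* The constant $\gamma(\rho)$, here and in [12], contains the term $-2p(1)/n$, whose absolute value is at most $1/n$. Let $R_\infty(A)$ be the ratio computed without this term, which is the quantity tabulated in [12]. From $\sqrt{s+1/n}\le\sqrt s+n^{-1/2}$ we get $R(A)\ge R_\infty(A)/(1+n^{-1/2})$. So every ratio below $R_\infty(A)$ is achieved for all sufficiently large $n$.

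*Repetition.* Like the argument in [12], which invokes [5], Theorem 3.4 concerns the best of several roundings. We make no claim about the mean of a single one. The high-probability form of the guarantee follows at once. The output never exceeds $w^*$ and has mean at least $R(A)w^*$, so for $0<\varepsilon<R(A)$ it is at least $(R(A)-\varepsilon)w^*$ with probability at least $\varepsilon$. The best of $2k$ roundings therefore falls below this value with probability at most $e^{-k\varepsilon}$.
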